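# Optimal approximation rates of linear recurrent encoder-decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent encoder-decoder has three sizes: the encoder width $m_E$, the decoder width $m_D$ and the dimension $N$ of the coding vector. In the linear setting, Li, Jiang and Li bounded its approximation error by the smoothness, memory and singular values of the target. In this paper, we prove matching upper and lower bounds in all three sizes, for any prescribed decay of the singular values and uniformly in the numbers of input and output channels. For targets with smoothness $\alpha$, exponential memory, $d$ inputs and one output, the worst-case error per channel has the exact order
$$N^{-\alpha}+m_D^{-\alpha}+\min\{(d/m_E)^{\alpha},\,m_E^{-\alpha/2}\}.$$
Thus the encoder and decoder obey different laws, and many input channels halve the exponent of the encoder. The same rate holds for polynomial memory of order $\omega>\alpha+2$. For $2<\omega<\alpha+2$, it holds with $\omega-2$ in place of $\alpha$. The lower bounds allow arbitrary weights and lose no logarithmic factor.

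## 1 Introduction

An encoder-decoder compresses an input sequence into a vector, from which it generates an output sequence (Cho et al., 2014; Sutskever et al., 2014). Anyone who builds such a model must divide a budget between the encoder, the coding vector and the decoder. This raises a basic question: how large must each part be to reach a given accuracy?

Li et al. (2022a) gave sufficient sizes for linear recurrent models. They identified a temporal product structure, in which the coding dimension acts as a rank. Their main result, Theorem 4.3, bounds the error through the singular values of the target. It is an upper bound, it requires exponentially decaying memory, and its proof treats each input channel separately. It therefore leaves open which sizes are necessary, and how the rank and the number of channels affect the widths.

In this paper, we answer both questions up to constant factors. Suppose that the target must be resolved to rank $r$, with $n$ degrees of freedom in each time variable. With $d$ inputs and $p$ outputs, the required sizes turn out to be
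$$N\asymp r,\qquad m_E\asymp n\min\{r,d\},\qquad m_D\asymp n\min\{r,p\}.$$

The contributions are the following.

1. For each target, we show that the model attains the best error of any rank-$r$ relationship, up to a factor $1+\eta$ and an explicit width term. This strengthens the main theorem of Li et al. (2022a) and extends it to polynomial memory.
2. We prove matching worst-case lower bounds for every rank profile. They determine the optimal size of each part of the architecture, and reveal an interaction between rank and width that is absent for a single channel.

**Organisation.** Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 states the results and their consequences. The appendices contain the proofs.

**Notations.** Bold letters denote sequences. For a matrix $Z$, $|Z|_1$ is the sum of the absolute values of its entries. For a matrix-valued function, $\|\rho\|_1=\int|\rho|_1$. Unless stated otherwise, the constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the smoothness $\alpha$ and the memory order $\omega$.

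## 2 Related work

We begin with approximation theory for sequence models. The functional framework used here is due to Li et al. (2021; 2022b), who related the efficiency of linear RNNs to smoothness and memory. Li et al. (2022a) extended it to encoder-decoders, and theirs is the work closest to this one. The model, the norm, the temporal product structure and the exponential change of variables all come from that paper. Jiang et al. (2023) survey these estimates. Lower bounds for linear recurrences are known for particular scalar targets, such as delays (François et al., 2025) and power laws (Song, 2026). Those results concern one time variable and quadratic losses. Here the targets have two time variables and many channels, and the error is an $L^1$ norm.

From the side of classical approximation, the coding dimension corresponds to bilinear approximation. Its orders for scalar smoothness classes on compact domains were studied by Temlyakov (1989), and the term $N^{-\alpha}$ alone should be regarded as classical. Our construction uses de la Vallée Poussin means (DeVore & Lorentz, 1993) and the diagonal realisation of Gilbert (1963). It also uses geometrically spaced time scales, as is customary for exponential sums (Beylkin & Monzón, 2010).

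Counting sign patterns to obtain lower bounds goes back to Warren (1968). The method was applied to low rank matrices by Alon et al. (1985), to their $\ell^1$ approximation error by Malykhin (2022), and to the VC dimension of linear recurrences by DasGupta & Sontag (1996). A direct application in our setting loses a logarithm. We use instead a version of Warren's bound for weighted degrees, in the spirit of the Newton polytope bounds of Rojas (2000). We prove the version we need by the standard method of counting critical points.

## 3 Problem formulation

This section specifies the targets, the model and the notion of rank. We follow Li et al. (2022a), whose setting has $p=1$ output channel.

**Temporal relationships.** Inputs belong to $\mathcal X=C_0((-\infty,0],\mathbb R^d)$, with norm $\|\boldsymbol x\|=\sup_s\|x_s\|_\infty$. A target $\boldsymbol H=\{H_t:t\ge0\}$ has the form
$$H_t(\boldsymbol x)=\int_0^\infty\rho(t,s)\,x_{-s}\,ds\in\mathbb R^p,\qquad \rho\in L^1([0,\infty)^2;\mathbb R^{p\times d}).$$
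We call $\rho$ its representation. By Li et al. (2022a, Lemma B.1), applied to each output, the norm of the target is
$$\|\boldsymbol H\|:=\sum_{i=1}^p\int_0^\infty\sup_{\|\boldsymbol x\|\le1}|H_t(\boldsymbol x)_i|\,dt=\|\rho\|_1 .$$

**The encoder-decoder model.** The encoder follows $\dot h_s=Wh_s+Ux_s$ for $s\le0$, from $h_{-\infty}=0$, and produces the coding vector $v=Qh_0\in\mathbb R^N$. The decoder follows $\dot g_t=Vg_t$ from $g_0=Pv$, and outputs $Og_t\in\mathbb R^p$. The representation of the model is
$$\hat\rho(t,s)=Oe^{Vt}P\,Qe^{Ws}U. \tag{1}$$
The eigenvalues of $W\in\mathbb R^{m_E\times m_E}$ and $V\in\mathbb R^{m_D\times m_D}$ have negative real parts, and the other matrices are arbitrary. For given $m_E,m_D,N\in\mathbb N_+$, we write
$$E(\boldsymbol H):=\inf\{\|\rho-\hat\rho\|_1:\hat\rho\text{ has the form (1)}\}.$$

**Smoothness and memory.** Let $\mu_\omega(x)=(1+x)^{-\omega}$ for $2<\omega<\infty$, and let $\mu_\infty(x)=e^{-x}$.

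**Definition 3.1.** *Fix $\alpha\in\mathbb N_+$, $\beta,\gamma>0$ and $\omega\in(2,\infty]$ with $\omega\ne\alpha+2$. The concept space $\mathcal C$ consists of the targets for which every entry $f$ of $\rho$ lies in $C^\alpha([0,\infty)^2)$ and satisfies*
$$|\partial_t^k\partial_s^lf(t,s)|\le\gamma\beta^{k+l}\mu_\omega(\beta(t+s)),\qquad k+l\le\alpha. \tag{2}$$
*We set*
$$\theta=\min\{\alpha,\omega-2\},\qquad \Gamma=\gamma pd/\beta^2,\qquad \nu=\min\{p,d\}.$$

For $\omega=\infty$, condition (2) is inequality (36) of Li et al. (2022a), to which they reduce their hypotheses.

**The rank of a target.** A representation has rank at most $r$ if it equals $F(t)G(s)$ for integrable $F$ and $G$ of sizes $p\times r$ and $r\times d$. Define
$$\tau_r(\boldsymbol H)=\inf_{F,G}\|\rho-FG\|_1,\qquad \tau_0(\boldsymbol H)=\|\rho\|_1 .$$
For $\omega=\infty$, we also use the singular values of Li et al. (2022a). Put $c_0=(\alpha+1)/\beta$ and
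$$R(u,v)=\frac{\rho(-c_0\ln u,-c_0\ln v)}{uv},\qquad u,v\in(0,1].$$
This function is bounded by (2). Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the integral operator $L^2([0,1];\mathbb R^d)\to L^2([0,1];\mathbb R^p)$ with kernel $R$, and set
$$T_r(\boldsymbol H)=c_0^2\sqrt{pd}\,\Big(\sum_{n>r}\sigma_n^2\Big)^{1/2}.$$
The correspondence $\rho\leftrightarrow R$ preserves rank, and $\|\rho\|_1=c_0^2\|R\|_1\le c_0^2\sqrt{pd}\,\|R\|_{L^2}$. Applying this to the remainder of the singular value expansion gives
$$\tau_r(\boldsymbol H)\le T_r(\boldsymbol H). \tag{3}$$

## 4 Approximation results

We first bound the error for an individual target. We then show that the bound is optimal, and deduce the sizes that a model needs. The cost of carrying rank $r$ through the two recurrences is measured by
$$w_r=\Big(\frac{\min\{r,d\}}{m_E}\Big)^{\theta}+\Big(\frac{\min\{r,p\}}{m_D}\Big)^{\theta},\qquad r=0,1,2,\dots$$

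### 4.1 Approximation rates for individual targets

**Theorem 4.1.** *Let $\boldsymbol H\in\mathcal C$ and $m_E,m_D,N\in\mathbb N_+$. For every $\eta\in(0,1]$ and every integer $0\le r\le N$,*
$$\tau_N(\boldsymbol H)\le E(\boldsymbol H)\le(1+\eta)\,\tau_r(\boldsymbol H)+C\eta^{-\alpha}\,\Gamma w_r. \tag{4}$$
*The upper bound holds with diagonal $W,V$ that do not depend on $\boldsymbol H$. Moreover, for every $r\ge0$,*
$$\tau_r(\boldsymbol H)\le C\Gamma(1+r/\nu)^{-\theta}. \tag{5}$$

The proof is in Appendix A. Taking $r=N$ shows that $\tau_N$ determines the error of every target, up to the factor $1+\eta$ and the width term.

**Comparison with the earlier bound.** Take $\omega=\infty$, $p=d=\beta=\gamma=1$ and $N\le\bar m=\min\{m_E,m_D\}$. Theorem 4.3 of Li et al. (2022a) then reads
$$E(\boldsymbol H)\lesssim\frac{1+\sqrt{\bar m-N}}{\bar m^{\alpha}}+\Big(\sum_{n=N+1}^{\bar m}\sigma_n^2\Big)^{1/2}+\frac1{\bar m^{\alpha/2}}\Big(\sum_{n=N+1}^{\bar m}\sigma_n\Big)^{1/2}. \tag{6}$$
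Their estimate (54) gives $T_{\bar m}\lesssim\bar m^{-\alpha}$. Hence (3) and (4) imply (6) without $\sqrt{\bar m-N}$ and without the last term. That much can also be obtained from their construction, by a triangle inequality for the distance to rank $N$. Theorem 4.1 goes further in three ways: it replaces the singular value tail by the exact quantity $\tau_N$, it allows polynomial memory, and it shares the coding vector and the hidden states between channels.

### 4.2 Optimal approximation rates

A *rank profile* is a non-increasing sequence $\boldsymbol\varepsilon=(\varepsilon_r)_{r\ge0}$ in $[0,\infty]$. The worst-case error for this profile is
$$\mathcal E(\boldsymbol\varepsilon)=\sup\{E(\boldsymbol H):\boldsymbol H\in\mathcal C,\ \tau_r(\boldsymbol H)\le\Gamma\varepsilon_r\text{ for all }r\ge0\}. \tag{7}$$
The profile $\varepsilon_r\equiv\infty$ gives all of $\mathcal C$. By (5), smoothness already forces some decay, so we set
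$$\bar\varepsilon_r=\min\{\varepsilon_r,(1+r/\nu)^{-\theta}\},\qquad \Phi(N)=\min_{0\le r\le N}(\bar\varepsilon_r+w_r).$$
The following is the main result.

**Theorem 4.2.** *There are $c,C>0$, depending only on $\alpha$ and $\omega$, such that for every rank profile and all $p,d,m_E,m_D,N\in\mathbb N_+$,*
$$c\,\Gamma\,\Phi(400N)\le\mathcal E(\boldsymbol\varepsilon)\le C\,\Gamma\,\Phi(N). \tag{8}$$
*If $\bar\varepsilon_{400N}\ge\kappa\bar\varepsilon_N$ for some $\kappa\in(0,1]$, then $\Phi(400N)\ge\kappa\Phi(N)$, so the two sides have the same order. For $\omega=\infty$, (8) remains true when $\tau_r$ in (7) is replaced by the singular value tail $T_r$.*

The proof is in Appendices B and C. The minimum in $\Phi$ expresses a trade-off. Using more coding coordinates reduces $\bar\varepsilon_r$, but spreads the hidden states over more signals and increases $w_r$.

**Remark 4.1.** *For arbitrary profiles, $\Phi(400N)$ cannot be replaced by $\Phi(N)$. Let $p=d=1$, let $\varepsilon_r=\delta\le(1+N)^{-\theta}$ for $r\le N$, and let $\varepsilon_r=0$ afterwards. Then $\Phi(N)\ge\delta$. However, the constraints $T_r\le\Gamma\varepsilon_r$ force $T_N\le\Gamma\delta/\sqrt{N+1}$, and wide models attain this order of error.*

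### 4.3 Consequences for the size of the model

For every profile, Theorem 4.2 determines the three sizes simultaneously. Both corollaries below also hold with $T_r$ in place of $\tau_r$ when $\omega=\infty$.

**Corollary 4.1.** *Let $\delta>0$, and let $r$ be the least integer with $\bar\varepsilon_r\le\delta$. Consider the conditions*
$$m_E\ge\min\{r,d\}\,\delta^{-1/\theta},\qquad m_D\ge\min\{r,p\}\,\delta^{-1/\theta}. \tag{9}$$
*If (9) holds and $N\ge r$, then $\mathcal E(\boldsymbol\varepsilon)\le3C\Gamma\delta$. Conversely, if $\mathcal E(\boldsymbol\varepsilon)\le c\Gamma\delta$, then (9) holds and $N\ge r/400$.*

For example, take $p=1$, $\varepsilon_r=e^{-r}$ and small $\delta$. The optimal sizes are then $N\asymp\log(1/\delta)$, $m_D\asymp\delta^{-1/\theta}$ and $m_E\asymp\min\{d,\log(1/\delta)\}\,\delta^{-1/\theta}$.

**Corollary 4.2.** *Let $p=1$.*

1. *If $d=1$, then for every $\delta\ge0$,*
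$$\sup\{E(\boldsymbol H):\boldsymbol H\in\mathcal C,\ \tau_N(\boldsymbol H)\le\Gamma\delta\}\asymp\Gamma\big(\min\{\delta,N^{-\theta}\}+m_E^{-\theta}+m_D^{-\theta}\big).$$
2. *If $\varepsilon_r=(1+r)^{-\lambda}$ with $\lambda\ge\theta$, then, with constants that also depend on $\lambda$,*
$$\mathcal E(\boldsymbol\varepsilon)\asymp\Gamma\Big(N^{-\lambda}+m_D^{-\theta}+\min\big\{(d/m_E)^{\theta},\,m_E^{-\theta\lambda/(\theta+\lambda)}\big\}\Big).$$
3. *With no assumption on the rank,*
$$\sup_{\boldsymbol H\in\mathcal C}E(\boldsymbol H)\asymp\frac{\gamma d}{\beta^2}\Big(N^{-\theta}+m_D^{-\theta}+\min\big\{(d/m_E)^{\theta},\,m_E^{-\theta/2}\big\}\Big).$$

Part 1 is the sharp form of (6). Part 2 shows that, with many inputs, the decay of the singular values governs the rate in the encoder width as well as the rate in $N$. The encoder exponent rises from $\theta/2$ towards $\theta$ as $\lambda$ grows.

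**Remark 4.2.** *For $m_E=m_D=N=m$ and $\beta=\gamma=1$, Theorems 4.2 and 4.3 of Li et al. (2022a) display the rate $d\,m^{-\alpha}$. The construction in their Appendix D.2 uses an encoder of width $dm$, so $m$ has to be read as a width per channel. This reading is necessary. With total width $m\le d^2$, Part 3 gives the order $d\,m^{-\alpha/2}$, and the targets attaining it satisfy their hypotheses (Remark C.1).*

## 5 Conclusion

We have determined the approximation rate of linear recurrent encoder-decoders in all three sizes and in the numbers of channels. The coding dimension must match the effective rank of the target. Each width must match the temporal resolution, multiplied by the smaller of that rank and the corresponding number of channels. The results do not cover the critical memory order $\omega=\alpha+2$ or nonlinear activations. As in the earlier work, the weights are unrestricted. In particular, our construction uses eigenvalues that approach zero, so it is consistent with the inverse theorems for uniformly stable RNNs (Li et al., 2022b).

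## A Approximation rates for individual targets

In this section, we prove Theorem 4.1. The idea is to apply a linear operator of norm close to one to each factor of a low rank approximation. This preserves the rank, and requires no smoothness of the factors.

The substitution $\rho(t,s)\mapsto\gamma\rho(\beta t,\beta s)$ preserves the form (1), and multiplies $E$, $\tau_r$ and $T_r$ by $\gamma/\beta^2$. **Throughout the appendices, we therefore take $\beta=\gamma=1$, so that $\Gamma=pd$.**

### A.1 Preliminaries

Let $s_k$ be the $k$-th Fourier partial sum operator on $2\pi$-periodic functions. We use two classical facts (DeVore & Lorentz, 1993).

- *Fejér:* the operator $s_0+\dots+s_{k-1}$ has norm at most $k$ on $L^1$.
- *Jackson:* for periodic $g\in C^\alpha$ and $l\ge0$, some trigonometric polynomial $q$ of degree at most $l$ satisfies $\|g-q\|_\infty\le C(l+1)^{-\alpha}\|g^{(\alpha)}\|_\infty$.

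**Lemma A.1.** *For $n\ge0$ and $\eta\in(0,1]$, there is a linear operator $\Pi_n$ on $L^1[0,\infty)$, with range in $\operatorname{span}\{e^{-t},\dots,e^{-nt}\}$ and norm at most $1+\eta$, such that*
$$\|f-\Pi_nf\|_1\le C\,(\eta(n+1))^{-\alpha}\max_{k\le\alpha}\|f^{(k)}\|_\infty$$
*whenever $f\in C^\alpha[0,\infty)$ vanishes on $[2,\infty)$. Here $\Pi_0=0$.*

*Proof.* For $|\vartheta|<\pi$, put $t(\vartheta)=-2\ln\cos(\vartheta/2)$ and
$$(Jf)(\vartheta)=f(t(\vartheta))\tan(\vartheta/2).$$
Since $t'(\vartheta)=\tan(\vartheta/2)$, the map $J$ is an isometry from $L^1[0,\infty)$ onto the odd integrable periodic functions, normed by $\int_0^\pi|\cdot|$. Also,
$$J(e^{-kt})=\tfrac12\sin\vartheta\,\Big(\frac{1+\cos\vartheta}2\Big)^{k-1}.$$
Hence $J$ maps $\operatorname{span}\{e^{-t},\dots,e^{-nt}\}$ onto the sine polynomials of degree at most $n$.

Let $l=\lfloor\eta(n+1)/3\rfloor$ and $\mathcal V=(s_l+\dots+s_n)/(n+1-l)$. This operator maps odd functions to sine polynomials of degree at most $n$, and fixes all trigonometric polynomials of degree at most $l$. By Fejér's bound,
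$$\|\mathcal V\|\le\frac{n+1+l}{n+1-l}\le\frac{1+\eta/3}{1-\eta/3}\le1+\eta.$$
Define $\Pi_n=J^{-1}\mathcal VJ$.

For $f$ as in the statement, $g=Jf$ vanishes for $2\arccos(e^{-1})\le|\vartheta|<\pi$. So $g$ is a periodic $C^\alpha$ function, and the chain rule gives $\|g^{(\alpha)}\|_\infty\le C\max_{k\le\alpha}\|f^{(k)}\|_\infty$. With $q$ from Jackson's theorem, $\|g-\mathcal Vg\|_{L^1}\le3\|g-q\|_{L^1}$ over a period. The estimate follows from $l+1\ge\eta(n+1)/3$. □

### A.2 Proofs

Let $S$ be a bounded finite rank operator on $L^1[0,\infty)$. We write $S^t$ and $S^s$ for its action on the first and second variable of a function on $[0,\infty)^2$, entry by entry. By Fubini's theorem, both have norm at most $\|S\|$.

**Lemma A.2.** *For $n\ge0$ and $\eta\in(0,1]$, there is a linear operator $S_n$ on $L^1[0,\infty)$, with norm at most $1+\eta$ and range in the span of at most $n$ functions $e^{-\lambda t}$, $\lambda>0$, such that every scalar $f$ satisfying (2) obeys*
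$$\|f-S_n^tf\|_1+\|f-S_n^sf\|_1\le C\eta^{-\alpha}(n+1)^{-\theta}.$$

*Proof.* If $\omega=\infty$, we use $e^{-x}\le C(1+x)^{-\alpha-3}$ and replace $\omega$ by $\alpha+3$, which leaves $\theta$ unchanged. Since $\|f\|_1\le C$, we may take $S_0=0$. Let $n\ge1$.

*Step 1: construction.* Fix a smooth non-increasing function $\chi$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi_0=\chi$, and $\chi_j(t)=\chi(2^{-j}t)-\chi(2^{1-j}t)$ for $j\ge1$. These functions are non-negative and sum to one. Let $(D_jg)(t)=2^jg(2^jt)$, which is an isometry of $L^1$. For integers $n_j\ge0$ with $\sum_jn_j\le n$, chosen in Step 3, define
$$S_ng=\sum_{j\ge0}D_j^{-1}\Pi_{n_j}D_j(\chi_jg).$$
The range lies in the span of the functions $e^{-k2^{-j}t}$ with $1\le k\le n_j$. Moreover,
$$\|S_ng\|_1\le(1+\eta)\sum_j\|\chi_jg\|_1=(1+\eta)\|g\|_1 .$$

*Step 2: the error on one scale.* For $t\ge0$ in the support of $\chi_j$, we have $t\le2^{j+1}$ and $1+t+s\ge(2^j+s)/2$. Thus $D_j(\chi_jf(\cdot,s))$ vanishes on $[2,\infty)$. By (2), its $L^1$ norm is at most $C2^j(2^j+s)^{-\omega}$, and its derivatives up to order $\alpha$ are at most $C2^{j(1+\alpha)}(2^j+s)^{-\omega}$. We apply Lemma A.1, integrate over $s$ and sum over $j$ to get
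$$\|f-S_n^tf\|_1\le C\sum_{j\ge0}2^{-j(\omega-2)}\min\Big\{1,\Big(\frac{2^j}{\eta(n_j+1)}\Big)^{\alpha}\Big\}. \tag{10}$$

*Step 3: allocation.* Let $\zeta=|\omega-2-\alpha|/(2\alpha)>0$ and $b=1-2^{-\zeta}$.

If $\omega-2>\alpha$, take $n_j=\lfloor bn2^{-\zeta j}\rfloor$. Then $\sum_jn_j\le n$, and (10) is at most
$$C(\eta n)^{-\alpha}\sum_{j\ge0}2^{-\zeta\alpha j}\lesssim\eta^{-\alpha}n^{-\theta}.$$

If $\omega-2<\alpha$, let $j_*=\lfloor\log_2n\rfloor$. Take $n_j=\lfloor bn2^{-\zeta(j_*-j)}\rfloor$ for $j\le j_*$, and $n_j=0$ otherwise. Again $\sum_jn_j\le n$. Since $2\zeta\alpha=\alpha-\theta$, (10) is at most
$$C(\eta n)^{-\alpha}\sum_{j\le j_*}2^{\zeta\alpha(j_*+j)}+C\sum_{j>j_*}2^{-j\theta}\lesssim\eta^{-\alpha}n^{-\theta}.$$

The estimate for $S_n^s$ follows by exchanging $t$ and $s$. □

*Proof of Theorem 4.1.* The representation (1) has rank at most $N$, which gives the left inequality in (4). For $r=0$, the right inequality is attained by the zero model. Let $1\le r\le N$, and let $F(t)G(s)$ have rank at most $r$. Put
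$$a=\min\{r,d\},\qquad n_E=\lfloor m_E/a\rfloor,\qquad n_D=\lfloor m_D/\min\{r,p\}\rfloor .$$
Take the operators of Lemma A.2 with $\eta/3$ in place of $\eta$, and define
$$\hat\rho=S^t_{n_D}S^s_{n_E}(FG)=(S_{n_D}F)(t)\,(S_{n_E}G)(s).$$

We first check that $\hat\rho$ has the form (1). Write $(S_{n_E}G)(s)=\sum_ke^{-\lambda_ks}G_k$, with at most $n_E$ terms and $G_k\in\mathbb R^{r\times d}$. Factor $G_k=Q_kU_k$, with $Q_k\in\mathbb R^{r\times a}$ and $U_k\in\mathbb R^{a\times d}$. Let $W=\operatorname{diag}(-\lambda_kI_a)_k$, let $Q$ be the block row of the $Q_k$, and let $U$ be the block column of the $U_k$. Then $S_{n_E}G=Qe^{Ws}U$, and the width is at most $an_E\le m_E$. In the same way, $S_{n_D}F=Oe^{Vt}P$ with width at most $m_D$. We pad to the prescribed sizes with zero weights, and with diagonal entries $-1$ in $W$ and $V$. These two matrices do not depend on the target.

Next, the triangle inequality and Lemma A.2 give
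$$\begin{aligned}\|\rho-\hat\rho\|_1&\le\|\rho-S^t_{n_D}\rho\|_1+(1+\tfrac\eta3)\|\rho-S^s_{n_E}\rho\|_1+(1+\tfrac\eta3)^2\|\rho-FG\|_1\\&\le C\eta^{-\alpha}pd\,\big((n_D+1)^{-\theta}+(n_E+1)^{-\theta}\big)+(1+\eta)\|\rho-FG\|_1 .\end{aligned}$$
Here $(n_D+1)^{-\theta}+(n_E+1)^{-\theta}\le w_r$. Taking the infimum over $F,G$ proves (4).

For (5), let $n=\lfloor r/\nu\rfloor$. If $\nu=p$, then $S_n^t\rho=\sum_k(e^{-\lambda_kt}I_p)\,G_k(s)$ with at most $n$ terms and integrable $G_k$. Its rank is at most $pn\le r$. If $\nu=d$, we use $S_n^s\rho$ instead. Lemma A.2 with $\eta=1$, together with $n+1\ge(1+r/\nu)/2$, gives (5). □

## B Sign patterns of linear recurrences

In this section, we find arrays of signs that no small linear recurrence can approximate. The entries of $XA^kY$ have degree growing with $k$. For scalar sequences of length $n$, Warren's bound therefore only excludes state dimensions up to order $n/\log n$. To reach order $n$, we give weight $i$ to the $i$-th coefficient of the characteristic polynomial of $A$.

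### B.1 Preliminaries

Assign positive integer weights $\pi_j$ to the variables $z_j$. A monomial $\prod_j z_j^{k_j}$ has weighted degree $\sum_j\pi_jk_j$, and the weighted degree of a polynomial is the maximum over its monomials. A solution of a square system is *non-degenerate* if the Jacobian is invertible there.

We use Bézout's inequality (Fulton, 1998, Chapter 12): a system of $L$ polynomial equations in $L$ complex unknowns, of degrees at most $D_1,\dots,D_L$, has at most $\prod_iD_i$ non-degenerate solutions.

**Lemma B.1.** *If the equations have weighted degrees at most $D_1,\dots,D_L$, then there are at most $\prod_iD_i/\prod_j\pi_j$ non-degenerate solutions.*

*Proof.* There are finitely many such solutions. Translating the variables does not increase weighted degrees, so we may assume that none of them has a zero coordinate. Substitute $z_j=y_j^{\pi_j}$. The new equations have ordinary degrees at most $D_i$. The substitution has invertible Jacobian where all coordinates are non-zero, so each non-degenerate solution lifts to $\prod_j\pi_j$ distinct non-degenerate complex solutions. Bézout's inequality gives the claim. □

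**Lemma B.2.** *Let $f_1,\dots,f_M$ be real polynomials in $K\le M$ variables. Suppose that the weights $\pi_1,\dots,\pi_K$ and the weighted degrees are all at most $D\in\mathbb N_+$. Then the number of vectors in $\{\pm1\}^M$ of the form $(\operatorname{sign}f_i(z))_{i\le M}$, $z\in\mathbb R^K$, is at most*
$$\Big(\frac{4eMD}K\Big)^K\Big/\prod_{j=1}^K\pi_j .$$

*Proof.* Choose one point for each attained sign vector, and let $\delta_0>0$ be a lower bound for all $|f_i|$ at these points. For $I\subset\{1,\dots,M\}$, put $f_I=(f_i)_{i\in I}$ and
$$\Psi_I(z,\lambda)=\Big(z-\sum_{i\in I}\lambda_i\nabla f_i(z),\ f_I(z)\Big),\qquad(z,\lambda)\in\mathbb R^K\times\mathbb R^I .$$
By the theorems of Sard and Fubini, we can choose $y\in\mathbb R^K$ and $\delta\in(0,\delta_0)^M$ with the following property. For every $I$ and every $\xi\in\{\pm1\}^I$, the vector $(\xi_i\delta_i)_{i\in I}$ is a regular value of $f_I$, and $(y,(\xi_i\delta_i)_{i\in I})$ is a regular value of $\Psi_I$.

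For each attained $\xi\in\{\pm1\}^M$, the set $\{z:\xi_if_i(z)\ge\delta_i\text{ for all }i\}$ is closed and non-empty. Let $z_\xi$ be a point of this set nearest to $y$. The sets are pairwise disjoint, so the points $z_\xi$ are distinct.

Let $I$ be the set of constraints that hold with equality at $z_\xi$. Their gradients are linearly independent by the choice of $\delta$, so $|I|\le K$. By the Lagrange multiplier rule, there is $\lambda$ with
$$\Psi_I(z_\xi,\lambda)=(y,(\xi_i\delta_i)_{i\in I}). \tag{11}$$
This solution is non-degenerate, because the right side is a regular value.

Give each $\lambda_i$ the weight $D$. The first $K$ equations in (11) then have weighted degree at most $2D$, and the other $|I|$ have weighted degree at most $D$. By Lemma B.1, the system has at most $(2D)^K/\prod_j\pi_j$ non-degenerate solutions. Finally, the number of such systems is at most $\sum_{k\le K}\binom Mk2^k\le(2eM/K)^K$. □

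### B.2 Arrays that resist approximation

**Proposition B.1.** *Let $a,b,n,m\in\mathbb N_+$ satisfy $n\min\{a,b\}\ge400m$. There are $\xi_0,\dots,\xi_{n-1}\in\{\pm1\}^{a\times b}$ such that*
$$\sum_{k=0}^{n-1}|\xi_k-XA^kY|_1\ge\frac{abn}4$$
*for all $X\in\mathbb R^{a\times m}$, $A\in\mathbb R^{m\times m}$ and $Y\in\mathbb R^{m\times b}$.*

*Proof.* Put $M=abn$. Call $(X,A,Y)$ generic if $A$ has distinct eigenvalues and none of the $M$ entries of $(XA^kY)_{k<n}$ is zero. Generic triples are dense, since they form the complement of the zero set of a non-zero polynomial. By continuity, it suffices to prove the inequality for them.

*Step 1: normal form.* A real matrix with distinct eigenvalues is similar over $\mathbb R$ to its companion matrix. Absorbing the similarity into $X$ and $Y$, we may assume that $A$ is multiplication by $x$ on
$$\mathbb R[x]/(x^m-q_1x^{m-1}-\dots-q_m),$$
in the basis $1,x,\dots,x^{m-1}$. For $0\le i,j<m$, the entry $(A^k)_{ij}$ is the coefficient of $x^i$ in the remainder of $x^{j+k}$.

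Give $x$ weight $1$ and $q_i$ weight $i$. The reduction $x^m\mapsto\sum_iq_ix^{m-i}$ preserves weight. Hence, for $k<n$, the entries of $A^k$ are polynomials in $q$ of weighted degree at most $L:=m+n$. Give every entry of $X$ and $Y$ the weight $L$. The entries of $XA^kY$ are then polynomials of weighted degree at most $3L$ in $K=m(a+b+1)$ variables.

*Step 2: counting.* The hypothesis gives $K\le3m\max\{a,b\}\le3M/400$, $m\le M/400$ and $L\le2M$. By Lemma B.2, generic triples produce at most
$$\frac{(12eML/K)^K}{m!\,L^{K-m}}=\Big(\frac{12eM}K\Big)^K\frac{L^m}{m!}\le\Big(\frac{12eM}K\Big)^K\Big(\frac{2eM}m\Big)^m$$
sign patterns. The function $x\mapsto(B/x)^x$ increases on $(0,B/e]$. So this number is at most
$$(1600e)^{3M/400}(800e)^{M/400}\le(1600e)^{M/100}<e^{M/10}.$$

*Step 3: random signs.* Choose the $M$ entries of $\xi$ independently and uniformly. By Hoeffding's inequality, $\xi$ differs from a given pattern in at most $M/4$ places with probability at most $e^{-M/8}$. Since $e^{M/10-M/8}<1$, some $\xi$ differs from every pattern of Step 2 in more than $M/4$ places. Each such place contributes at least $1$ to the sum. □

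## C Optimal approximation rates

In this section, we turn the arrays of Proposition B.1 into smooth targets, and prove Theorem 4.2 and its corollaries.

### C.1 Construction of targets

Fix a smooth function $\psi$ with compact support in $(0,1)$, such that $|\psi|\le1$, $\int\psi=0$ and $\psi=1$ on $I_0=[1/8,3/8]$. Given $n\in\mathbb N_+$, put $\ell=1$ if $\theta=\alpha$, and $\ell=n$ if $\theta<\alpha$.

Let $Z\in[-1,1]^{pn\times dn}$ have rows $(i,j)$ and columns $(l,k)$, where $1\le i\le p$, $1\le l\le d$ and $0\le j,k<n$. For $h>0$, define a target $\boldsymbol H$ by
$$\rho_{il}(t,s)=\frac h{\ell^2}\sum_{j,k=0}^{n-1}Z_{(i,j),(l,k)}\,\psi\Big(\frac{nt}\ell-j\Big)\psi\Big(\frac{ns}\ell-k\Big). \tag{12}$$
For a model $\hat\rho$ and $u,v\in I_0$, define the matrix of samples
$$\hat Z(u,v)_{(i,j),(l,k)}=\frac{\ell^2}h\,\hat\rho_{il}\Big(\frac{\ell(j+u)}n,\frac{\ell(k+v)}n\Big).$$

**Lemma C.1.** *There is $c_1>0$, depending only on $\alpha$ and $\omega$, with the following property. Suppose that $r\ge1$, $\operatorname{rank}Z\le r$ and $0<h\le c_1\min\{n^{-\theta},\varepsilon_{r-1}\}$. Then $\boldsymbol H$ is admissible in (7), also with singular value tails when $\omega=\infty$. For every model,*
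$$\|\rho-\hat\rho\|_1\ge\frac h{16n^2}\inf_{u,v\in I_0}|Z-\hat Z(u,v)|_1 . \tag{13}$$

*Proof.* The terms of (12) have disjoint supports in $[0,\ell]^2$. Their derivatives up to order $\alpha$ are at most $Ch\ell^{-2}(n/\ell)^\alpha$, so (2) holds once this is at most $\mu_\omega(2\ell)$. If $\theta=\alpha$, this requirement is $Chn^\alpha\le\mu_\omega(2)$. If $\theta<\alpha$, it follows from $Chn^{-2}\le(3n)^{-\theta-2}$. Both hold for small $c_1$, and so $\boldsymbol H\in\mathcal C$.

A factorisation of $Z$ gives a factorisation of $\rho$, so $\tau_{r'}=0$ for $r'\ge r$. For $r'<r$, we have $\tau_{r'}\le\|\rho\|_1\le h\,pd\le\Gamma\varepsilon_{r'}$. If $\omega=\infty$, then $\ell=1$ and $|R_{il}|\le he^{2/c_0}$. Hence $T_{r'}\le T_0\le Ch\,pd$ for $r'<r$, and $T_{r'}=0$ for $r'\ge r$. This proves admissibility for small $c_1$.

For (13), restrict the integral to the points $(\ell(j+u)/n,\ell(k+v)/n)$ with $u,v\in I_0$. This gives
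$$\|\rho-\hat\rho\|_1\ge\frac h{n^2}\int_{I_0^2}|Z-\hat Z(u,v)|_1\,du\,dv,$$
and $I_0^2$ has area $1/16$. □

**Remark C.1.** *Li et al. (2022a) state their hypotheses for the step responses $y(t,s)=\int_s^\infty\rho(t,s')\,ds'$ and their derivatives up to order $\alpha+1$. Let $\omega=\infty$. For (12), $y$ is smooth and supported in $[0,1]^2$. Since $\int\psi=0$, the entries of $\partial_t^ky$ are at most $Chn^{k-1}$ for $k\le\alpha+1$. The other derivatives of $y$ are derivatives of $-\rho$ of order at most $\alpha$. So, for small $c_1$, these targets satisfy those hypotheses with $\beta=1$ and $\gamma\le1$.*

### C.2 Proofs

*Proof of Theorem 4.2.* Write $\mathcal E=\mathcal E(\boldsymbol\varepsilon)$. By (3) and (5), every admissible target has $\tau_r\le C\Gamma\bar\varepsilon_r$, under either definition of admissibility. The upper bound follows from (4) with $\eta=1$.

For the lower bound, we test each part of the model in turn. We use $\lfloor x\rfloor\ge x/2$ for $x\ge1$, and
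$$\lceil r/\nu\rceil^{-\theta}\ge(1+(r-1)/\nu)^{-\theta}\ge\bar\varepsilon_{r-1},\qquad r\ge1. \tag{14}$$
If the amplitude $h$ chosen below is zero, the corresponding claim is trivial.

*Step 1: the coding vector.* Let $a=400N$ and $n=\lceil a/\nu\rceil$. Proposition B.1, with parameters $(a,a,1,N)$, gives $\xi\in\{\pm1\}^{a\times a}$ such that $|\xi-B|_1\ge a^2/4$ whenever $\operatorname{rank}B\le N$.

Choose $\lfloor pn/a\rfloor$ disjoint sets of $a$ rows, and $\lfloor dn/a\rfloor$ disjoint sets of $a$ columns. Let $Z$ equal $\xi$ on each of the resulting blocks, and zero elsewhere. Then $\operatorname{rank}Z\le a$. By (1), every block of $\hat Z(u,v)$ has rank at most $N$, so
$$|Z-\hat Z(u,v)|_1\ge\frac{pn}{2a}\cdot\frac{dn}{2a}\cdot\frac{a^2}4=\frac{pd\,n^2}{16}.$$
By (14), Lemma C.1 applies with $r=a$ and $h=c_1\bar\varepsilon_{a-1}$. It yields
$$\mathcal E\ge c\,\Gamma\,\bar\varepsilon_{400N}. \tag{15}$$

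*Step 2: the encoder.* Fix $r\ge1$. Now let
$$a=\min\{r,d\},\qquad n=\max\{\lceil r/\nu\rceil,\lceil400m_E/a\rceil\}.$$
Since $a\le d$, Proposition B.1 applies with parameters $(a,d,n,m_E)$, and gives $\xi_0,\dots,\xi_{n-1}\in\{\pm1\}^{a\times d}$.

We have $pn\ge r\ge a$. Choose $\lfloor pn/a\rfloor$ disjoint sets of $a$ rows. On each set, let the columns $(1,k),\dots,(d,k)$ of $Z$ form $\xi_k$. Let the remaining rows be zero. Then $\operatorname{rank}Z\le a\le r$.

Fix one of these row sets. By (1), the corresponding blocks of $\hat Z(u,v)$ are $XA^kY$, where
$$A=e^{W\ell/n},\qquad Y=e^{W\ell v/n}U,$$
and row $(i,j)$ of $X$ is row $i$ of $\ell^2h^{-1}Oe^{V\ell(j+u)/n}PQ$. Therefore
$$|Z-\hat Z(u,v)|_1\ge\frac{pn}{2a}\cdot\frac{adn}4=\frac{pd\,n^2}8 .$$
Apply Lemma C.1 with $h=c_1\min\{n^{-\theta},\varepsilon_{r-1}\}$. Using (14), the bound $\lceil400m_E/a\rceil\le401\max\{1,m_E/a\}$ and $\bar\varepsilon_{r-1}\le1$, we obtain
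$$\mathcal E\ge c\,\Gamma\min\Big\{\bar\varepsilon_{r-1},\Big(\frac{\min\{r,d\}}{m_E}\Big)^\theta\Big\}. \tag{16}$$

*Step 3: the decoder.* The map $\rho(t,s)\mapsto\rho(s,t)^\top$ preserves the norm, condition (2), $\tau_r$ and $T_r$. It sends models to models, and exchanges $(d,m_E)$ with $(p,m_D)$. So (16) also holds with $\min\{r,p\}/m_D$. Adding the two inequalities gives
$$\mathcal E\ge c\,\Gamma\min\{\bar\varepsilon_{r-1},w_r\},\qquad r\ge1. \tag{17}$$

*Step 4: combination.* Let
$$\Lambda=\max\Big\{\bar\varepsilon_{400N},\ \max_{1\le r\le400N}\min\{\bar\varepsilon_{r-1},w_r\}\Big\}.$$
By (15) and (17), $\mathcal E\ge c\Gamma\Lambda$. Let $r\le400N$ be the least index with $\bar\varepsilon_r\le\Lambda$. If $r=0$, then $w_r=0$. If $r\ge1$, then $\bar\varepsilon_{r-1}>\Lambda$, which forces $w_r\le\Lambda$. In both cases $\Phi(400N)\le2\Lambda$. This proves (8).

Finally, suppose that $\bar\varepsilon_{400N}\ge\kappa\bar\varepsilon_N$. Since $w_r$ is non-decreasing, $\bar\varepsilon_r+w_r\ge\kappa(\bar\varepsilon_N+w_N)$ for $N\le r\le400N$. Hence $\Phi(400N)\ge\kappa\Phi(N)$. □

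*Proof of Corollary 4.1.* If (9) holds and $N\ge r$, then $\Phi(N)\le\bar\varepsilon_r+w_r\le3\delta$. Conversely, $\mathcal E\le c\Gamma\delta$ and (8) give some $r'\le400N$ with $\bar\varepsilon_{r'}+w_{r'}\le\delta$. By minimality, $r\le r'$. Hence $r\le400N$ and $w_r\le\delta$, and the latter implies (9). □

*Proof of Corollary 4.2.* Here $\nu=1$.

For Part 1, take $\varepsilon_r=\infty$ for $r<N$, and $\varepsilon_r=\delta$ for $r\ge N$. Then $\bar\varepsilon_{400N}\ge400^{-\theta}\bar\varepsilon_N$, so $\mathcal E\asymp\Gamma\Phi(N)$. Since $w_r=w_1$ for $r\ge1$,
$$\Phi(N)=\min\big\{1,\ \min\{\delta,(1+N)^{-\theta}\}+m_E^{-\theta}+m_D^{-\theta}\big\}.$$
The second argument of the outer minimum is at most $3$, which gives the claim.

For Part 2, we have $\bar\varepsilon_r=(1+r)^{-\lambda}$ and $\bar\varepsilon_{400N}\ge400^{-\lambda}\bar\varepsilon_N$. So it suffices to estimate $\Phi(N)$. Put $r_*=m_E^{\theta/(\theta+\lambda)}\ge1$, so that $r_*^{-\lambda}=(r_*/m_E)^\theta$. The encoder term in the statement is
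$$B=(\min\{d,r_*\}/m_E)^\theta\le r_*^{-\lambda}.$$
For the upper bound, take $r=N$ if $d\le r_*$, and $r=\min\{N,\lfloor r_*\rfloor\}$ otherwise. In both cases, $\bar\varepsilon_r+w_r\le N^{-\lambda}+m_D^{-\theta}+2B$.

For the lower bound, $r=0$ gives the value $1$, which dominates each of the three terms. For $1\le r\le N$, we have $\bar\varepsilon_r\ge(2N)^{-\lambda}$ and $w_r\ge m_D^{-\theta}$. In addition, $w_r\ge B$ if $r\ge r_*$, and $\bar\varepsilon_r\ge2^{-\lambda}B$ if $r<r_*$.

Part 3 follows because the profile $\varepsilon_r\equiv\infty$ has the same $\bar\varepsilon_r$ as in Part 2 with $\lambda=\theta$. □
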